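# Error Bounds for Squared-loss Mutual Information Regularization: A Short Proof by Linear Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the *data-dependent generalization error bounds* of Niu et al. (2013) for *squared-loss mutual information regularization* (SMIR). One elementary inequality takes the place of both symmetrization and the contraction principle. It yields the constant $\sqrt2$ where those two steps yield $2$, and the difference pays for the dependence of the classifier's norm on the sample. The bounds follow at full strength, with a smaller confidence term. The only result quoted is McDiarmid's inequality.

## 1. Introduction

SMIR (Niu et al., 2013) trains a kernel classifier from labeled and unlabeled data. Its main theorem bounds the classification error in terms of an empirical surrogate loss and two norms of the learned solution.

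The original proof uses *Rademacher averages* (Bartlett & Mendelson, 2002), as do the simplest proofs of such bounds known to us. They symmetrize with a ghost sample, remove the loss by a *contraction lemma*, bound a linear process, and apply concentration. This requires a norm bound fixed before the data are seen, whereas the norms in the theorem are computed from the data. The usual remedy is a union bound, which enlarges the constants beyond those claimed.

We use the fact that the surrogate loss is *monotone* as well as Lipschitz. A four-line computation then replaces each centered loss term directly by a linear term, and no Rademacher complexity has to be defined, contracted or concentrated. The resulting constant is small enough that a geometric series covers all norms at once.

Section 2 recalls SMIR, Section 3 states the error bounds, and Section 4 compares the argument with earlier ones. The proof of the main theorem is in Appendix B.

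## 2. Squared-loss Mutual Information Regularization (SMIR)

The model and algorithm in this section are those of Niu et al. (2013).

### 2.1. Preliminaries

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. from a distribution $p$ on $\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq\mathbb R^d$ and $|\mathcal Y|=c$. The learner sees all inputs and the first $l$ labels. Let $k$ be a measurable, nonnegative, positive semidefinite kernel. Its kernel matrix $K$ is assumed to have full rank. Write

$$\Phi_n(x)=(k(x,x_1),\dots,k(x,x_n))^\top,\qquad D=\operatorname{diag}(K\mathbf 1_n),\qquad S=D^{-1/2}KD^{-1/2}.$$

### 2.2. Basic model

The class posterior is modeled by $q(y\mid x)=\langle K^{-1/2}\Phi_n(x),D^{-1/2}\alpha_y\rangle$. Given a real-valued loss $\Delta(p,q)$ convex in $q$, and $\gamma,\lambda>0$, SMIR minimizes

$$\Delta(p,q)-\gamma\Big(\frac{c}{2n}\sum_{y}\alpha_y^\top S\alpha_y-\frac12\Big)+\frac\lambda2\sum_y\|\alpha_y\|_2^2. \tag{1}$$

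The expression in parentheses estimates the squared-loss mutual information. We assume $\lambda>\gamma c/n$ throughout. The following preliminary fact is proved in Appendix A for completeness.

**Theorem 1** (Niu et al., 2013). *The objective (1) is strictly convex and has a unique minimizer.*

### 2.3. Algorithm

For binary labels $y_i\in\{\pm1\}$, put $\boldsymbol y=(y_1,\dots,y_l)^\top$ and let $M$ consist of the first $l$ columns of $D^{-1/2}K^{1/2}$. The reduced SMIR algorithm predicts $\operatorname{sign}f(x)$, where

$$\alpha^*_{\mathcal F}=n\big(nMM^\top+\lambda nlI_n-\gamma lcS\big)^{-1}M\boldsymbol y,\qquad f(x)=\langle K^{-1/2}\Phi_n(x),D^{-1/2}\alpha^*_{\mathcal F}\rangle. \tag{2}$$

## 3. Generalization Error Bounds

The *indicator loss* and the *surrogate loss* are

$$\ell(s)=\tfrac12(1-\operatorname{sign}s),\qquad \ell_\eta(s)=\min(1,\max(0,1-s/\eta)).$$

The generalization error $\mathbb E\ell(yf(x))$ is an expectation over a fresh pair $(x,y)\sim p$.

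**Theorem 2.** *Suppose that $k(x,x')\le B_k^2$ on $\mathcal X\times\mathcal X$ for some $B_k>0$. With $\alpha^*_{\mathcal F}$ and $f$ as in (2), put*

$$B_{\mathcal F}=\|D^{-1/2}\alpha^*_{\mathcal F}\|_2,\qquad B'_{\mathcal F}=\|K^{-1/2}D^{-1/2}\alpha^*_{\mathcal F}\|_1.$$

*Let $\eta>0$, $0<\delta<1$ and $m\in\{l,n\}$. With probability at least $1-\delta$,*

$$\mathbb E\ell(yf(x))\le\frac1m\sum_{i=1}^m\ell_\eta(y_if(x_i))+\frac{2B_kB_{\mathcal F}}{\eta\sqrt m}+\min\Big(3,\,1+\frac{4B_k^2B'_{\mathcal F}}{\eta}\Big)\sqrt{\frac{\ln(2/\delta)}{2m}}. \tag{3}$$

*Moreover, the minimum in (3) may be replaced by $\min(1,B_kB_{\mathcal F}/\eta)$.*

The cases $m=l$ and $m=n$ of (3) are inequalities (10) and (11) of Niu et al. (2013), which together form their Theorem 2. When $m=n$, the hidden labels are used only to evaluate the right-hand side.

The last assertion is a strengthening, since the minimum in (3) is at least $1$. We prove this stronger form directly, so $B'_{\mathcal F}$ plays no part in the argument.

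## 4. Related Works

The Rademacher approach to margin bounds goes back to Koltchinskii & Panchenko (2002) and Bartlett & Mendelson (2002). Its simplest form known to us is that of Kakade et al. (2008) and Mohri et al. (2018, Chapter 5), and Bandeira et al. (2026) follow the same route. For a fixed ratio of norm to margin, it gives the coefficient $2$ in the complexity term. The versions of Kakade et al. and Mohri et al. that allow a data-dependent ratio have the coefficient $4$ and an extra iterated-logarithm term, so they do not give (3).

Niu et al. (2013) take this route and also concentrate two empirical Rademacher complexities, which produces the minimum in (3). Their function class is defined through the random quantities $B_{\mathcal F}$ and $B'_{\mathcal F}$, but is treated as fixed during symmetrization and concentration. As written, their argument therefore covers deterministic upper bounds on these norms. Appendix B proves the statement with the random norms themselves. Table 1 summarizes the comparison.

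*Table 1. Proofs of the kernel margin bound.*

| Proof | From loss to linear process | Concentration applied to | Data-dependent norm | Coefficient |
|---|---|---|---|---|
| Niu et al. | symmetrization, comparison, contraction | deviation and two complexities | not justified | $2$ |
| Standard, fixed norm | symmetrization, contraction | deviation | no | $2$ |
| Standard, all norms | symmetrization, contraction | deviation | by union bound | $4$, plus extra term |
| **Here, fixed norm** | Lemma 3 | deviation | no | $\sqrt2$ |
| **Here, all norms** | Lemma 3 | deviation | by union bound | $2$ |

Several ideas below are borrowed. Changing one summand at a time and comparing two maximizers comes from proofs of the contraction principle (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). Expressing a mean through an independent copy is the idea behind symmetrization, and Bernoulli selectors are a classical tool for empirical processes. Union bounds over norms are standard in structural risk minimization (Shawe-Taylor et al., 1998). What we have not seen elsewhere is Lemma 3, which handles the centering and the loss in one step, and the use of its smaller constant to absorb the union bound.

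Among recent works, Khribch & Chérief-Abdellatif (2026) also prove contraction principles without symmetrization. Their randomness lies in centered scalar multipliers, whereas ours lies inside the loss. Larsen & Schalburg (2025) obtain margin bounds of optimal order for halfspaces, and Hanneke & Kontorovich (2026) do so for the hard-margin SVM. These finer results need longer arguments and have unspecified or large constants.

## 5. Conclusions

The SMIR error bounds follow from one replacement inequality, McDiarmid's inequality and a geometric series. The proof accounts for the data dependence of the norm and removes $B'_{\mathcal F}$ from the bounds. It uses nothing about SMIR except that the output is a kernel expansion.

# Appendix

## A. Proof of Theorem 1

*Proof.* This is essentially the argument of Niu et al. Since $K_{ij}\ge0$, every $a\in\mathbb R^n$ satisfies

$$a^\top Ka\le\sum_{i,j}K_{ij}\frac{a_i^2+a_j^2}{2}=a^\top Da.$$

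Thus $S\preceq I_n$, and the quadratic part of (1) has Hessian $\lambda I_n-(\gamma c/n)S\succ0$ in each $\alpha_y$. The loss is convex in the parameters because $q$ is linear in them. Hence (1) is finite and strongly convex, which gives both claims. □

## B. Derivation of the Error Bounds

### B.1. Definitions

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. We take $\mathcal H$ to be separable, as it is for every continuous kernel on $\mathcal X$. This matters only for measurability, and Remark 2 removes the assumption.

For $(x,y)\sim p$, put $z=yk(\cdot,x)/B_k$ and $\mu=\mathbb Ez$, so that $\|z\|\le1$. Define $z_i$ from $(x_i,y_i)$ in the same way. Let $\psi(s)=\min(1,\max(0,s))$. Since $\psi$ is nondecreasing and $1$-Lipschitz,

$$s'+\psi(s)-\psi(s')\le\max(s,s')\qquad\text{for all }s,s'\in\mathbb R. \tag{4}$$

For $w\in\mathcal H$ and $r>0$, define

$$\bar\psi(w)=\mathbb E\psi(\langle w,z\rangle),\qquad g_w(z)=\psi(\langle w,z\rangle)-\bar\psi(w),$$

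$$G(w)=\frac1{\sqrt m}\sum_{i=1}^mg_w(z_i),\qquad Z_r=\sup_{\|w\|\le r}G(w).$$

We use *McDiarmid's inequality* (McDiarmid, 1989) in the following form. If a measurable function $Z$ of $m$ independent variables changes by at most $1/\sqrt m$ when any one variable is changed, then

$$\Pr\{Z>\mathbb EZ+s\}\le e^{-2s^2}\qquad\text{for all }s>0. \tag{5}$$

This applies to $Z_r$ because $0\le\psi\le1$.

### B.2. Proof of Theorem 2

Let $t=\sqrt{\ln(2/\delta)/2}$. We will show that, with probability at least $1-\delta$,

$$G(w)\le2\|w\|+\min(1,\|w\|)\,t\qquad\text{for all }w\in\mathcal H. \tag{6}$$

To see that this suffices, write $f=\sum_{i=1}^n\beta_ik(\cdot,x_i)$ with $\beta=K^{-1/2}D^{-1/2}\alpha^*_{\mathcal F}$. Then $\|f\|^2=\beta^\top K\beta=B_{\mathcal F}^2$. The vector $w=B_kf/\eta$ has norm $B_kB_{\mathcal F}/\eta$ and satisfies $\ell_\eta(yf(x))=1-\psi(\langle w,z\rangle)$. Since $\ell\le\ell_\eta$,

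$$\mathbb E\ell(yf(x))-\frac1m\sum_{i=1}^m\ell_\eta(y_if(x_i))\le\frac{G(w)}{\sqrt m}.$$

Inequality (6) holds for all $w$ simultaneously, so it applies to this data-dependent $w$ and gives the stronger form of the theorem.

We prove (6) in two steps. Step 1 bounds $\mathbb EZ_r$, and Step 2 passes to all norms with high probability.

#### B.2.1. Step 1

**Lemma 3** (Replacement Lemma). *Let $W\subset\mathcal H$ be finite and nonempty, let $A:W\to\mathbb R$, and let $b$ be uniform on $\{0,2\}$ and independent of $z$. Then*

$$\mathbb E\max_{w\in W}\{A(w)+g_w(z)\}\le\mathbb E\max_{w\in W}\{A(w)+\langle w,bz-\mu\rangle\}.$$

*Proof.* Put $C(w)=A(w)-\langle w,\mu\rangle$. Let $v=v(z)$ attain the maximum on the left, with ties broken in a fixed order. Let $v'$ have the same law as $v$ and be independent of $z$. Then

$$\mathbb EC(v)=\mathbb EC(v'),\qquad\mathbb E\langle v,\mu\rangle=\mathbb E\langle v',z\rangle,\qquad\mathbb E\bar\psi(v)=\mathbb E\psi(\langle v',z\rangle).$$

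The left-hand side of the lemma is therefore

$$\begin{aligned}
&\mathbb E\big[C(v)+\langle v,\mu\rangle+\psi(\langle v,z\rangle)-\bar\psi(v)\big]\\
&\quad=\mathbb E\big[\tfrac12C(v)+\tfrac12C(v')+\langle v',z\rangle+\psi(\langle v,z\rangle)-\psi(\langle v',z\rangle)\big]\\
&\quad\le\mathbb E\big[\tfrac12C(v)+\tfrac12C(v')+\max(\langle v,z\rangle,\langle v',z\rangle)\big]\\
&\quad\le\tfrac12\,\mathbb E\max_{w\in W}\{C(w)+2\langle w,z\rangle\}+\tfrac12\max_{w\in W}C(w).
\end{aligned}$$

The first inequality is (4). For the second, insert whichever of $v,v'$ has the larger inner product with $z$ into the first maximum, and the other into the second. The last line is the right-hand side of the lemma, split into the cases $b=2$ and $b=0$. □

Now let $W$ be a finite nonempty subset of the ball of radius $r$. Put $\xi_i=b_iz_i-\mu$, where the $b_i$ are independent copies of $b$, independent of the data. For $i=1,\dots,m$ in turn, condition on all $(z_j,b_j)$ with $j\ne i$ and apply the lemma with

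$$A(w)=\sum_{j<i}\langle w,\xi_j\rangle+\sum_{j>i}g_w(z_j).$$

This replaces each $g_w(z_i)$ by $\langle w,\xi_i\rangle$. The $\xi_i$ are independent and centered, and $\mathbb E\|\xi_i\|^2=2\mathbb E\|z\|^2-\|\mu\|^2\le2$. Hence, by the Cauchy–Schwarz inequality,

$$\mathbb E\max_{w\in W}G(w)\le\frac1{\sqrt m}\,\mathbb E\max_{w\in W}\Big\langle w,\sum_{i=1}^m\xi_i\Big\rangle\le\frac r{\sqrt m}\Big(\sum_{i=1}^m\mathbb E\|\xi_i\|^2\Big)^{1/2}\le\sqrt2\,r.$$

Let $W$ increase to a countable dense subset of the ball. Since $G$ is bounded and continuous, monotone convergence gives

$$\mathbb EZ_r\le\sqrt2\,r. \tag{7}$$

#### B.2.2. Step 2

Take the radii $r_j=1+(1-1/\sqrt2)j$ for $j\ge0$. They are chosen so that

$$2r_{j-1}-\sqrt2\,r_j=(3-2\sqrt2)j>j/6\qquad(j\ge1).$$

By (5) and (7),

$$\Pr\{Z_{r_j}>2r_{j-1}+t\}\le e^{-2(t+j/6)^2}\le\frac\delta2\,e^{-(2t/3+1/18)j}\le\frac\delta2\Big(\frac23\Big)^j.$$

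Here we used $e^{-2t^2}=\delta/2$, $j^2\ge j$, and $t>\sqrt{(\ln2)/2}>0.58$, which gives $2t/3+1/18>0.44>\ln(3/2)$.

These bounds sum to $\delta$ over $j\ge1$. So with probability at least $1-\delta$, we have $Z_{r_j}\le2r_{j-1}+t$ for every $j\ge1$. On this event there are two cases.

- If $\|w\|\ge1$, choose $j$ with $r_{j-1}\le\|w\|\le r_j$. Then $G(w)\le Z_{r_j}\le2\|w\|+t$.
- If $0<\|w\|<1$, use that $\psi(s)=\max(0,s)$ on $[-1,1]$. This and the first case give $G(w)=\|w\|\,G(w/\|w\|)\le\|w\|(2+t)$.

Finally, $G(0)=0$. This proves (6), and with it Theorem 2. □

**Remark 1.** If a bound $\|w\|\le r$ is fixed in advance, as in the standard proof, Step 2 is unnecessary. Inequalities (5) and (7) immediately give $Z_r\le\sqrt2\,r+\sqrt{\ln(1/\delta)/2}$ with probability at least $1-\delta$.

**Remark 2.** Theorem 2 also holds when $\mathcal H$ is not separable. First, (6) holds for every finitely supported distribution, because projecting $w$ onto the span of the possible values of $z$ preserves $G(w)$ and does not increase $\|w\|$.

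For general $p$, extend the sample to an infinite i.i.d. sequence. Let $U$ be the right-hand side of the desired bound, and let $R_N$ be the average indicator loss of $f$ on the first $N\ge n$ pairs. Apply the finitely supported case to $n$ draws with replacement from these $N$ pairs. The drawn indices are distinct with probability $q_N\to1$, and exchangeability gives $q_N\Pr\{R_N>U\}\le\delta$. By the strong law of large numbers, $R_N\to\mathbb E\ell(yf(x))$ almost surely. Fatou's lemma then yields $\Pr\{\mathbb E\ell(yf(x))>U\}\le\delta$.
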